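# Optimal Breaking Points in Stochastic Games: Exact Complexity and Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

A disturbance overrides the action chosen by an agent. The breaking point of a strategy, introduced by Grover et al., is the amount of disturbance an adversary needs to push the probability of a safety or reachability objective down to a given threshold. We determine the complexity of maximizing it in finite turn-based stochastic games with unit-cost disturbances.

For the expected number of disturbances, the decision problem is NP-complete, already with a single disturbance action. For the worst-case number, with the bound in binary, it is EXPTIME-complete, although polynomial space suffices up to an additive error equal to the number of states. Both optima have fully polynomial approximation schemes that return a strategy and leave the probability threshold unchanged. The expected frequency of disturbances also has such a scheme, and the worst-case frequency is computable exactly in polynomial time. The polynomial-time bounds use a recent algorithm for stochastic mean-payoff games as a black box.

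## 1 Introduction and Motivation

A controller that meets its specification in a model may miss it when some of its commands are not carried out. Among correct controllers, one would therefore like to find one that survives as many such faults as possible. This paper asks how hard that is.

**Resilient Strategies.** Grover et al. [1] formalize the question for stochastic games. An adversary may replace the agent's action by a *disturbance*. It *breaks* a strategy if it lowers the probability of success to at most $p$. The *breaking point* is the least amount of disturbance that achieves this. The amount is either a count (the *transient* breaking point) or a long-run *frequency*, and it is measured either in expectation or in the almost-sure worst case.

**The Synthesis Problem.** For the expected semantics, [1] reduces synthesis to a shortest-path game with a probability constraint. It gives no complexity class for this problem, and its algorithms converge only in the limit. For the worst-case semantics, [1] states membership in PSPACE. That procedure stores one vector of values at a time, but after $t$ iterations the values can have length proportional to $t$. We show that, for $t$ in binary, the statement cannot hold unless PSPACE = EXPTIME.

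**Table 1.** Synthesis of optimally resilient strategies. FPTAS stands for fully polynomial-time approximation scheme.

| Semantics | Type | In [1] | Exact problem | Approximation |
|---|---|---|---|---|
| Expected | Transient | Shortest-path game | NP-complete | FPTAS |
| Expected | Frequency | Shortest-path game | NP-complete (reachability) | FPTAS |
| Worst-case | Transient | PSPACE stated | EXPTIME-complete | FPTAS; additive error $\lvert S\rvert$ in PSPACE |
| Worst-case | Frequency | NP | P | not needed |

**Assumptions.** As in [1], the game is finite and explicitly given, and all disturbances have the same cost. Numbers are rational and written in binary. Our polynomial-time algorithms call the solver of the preprint [14], stated as Fact 2. Without it, they are polynomial-time Turing reductions to stochastic mean-payoff games. The NP, PSPACE and EXPTIME results do not depend on it.

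**Summary of Our Contribution:**

- Both expected breaking points are attained by pure memoryless strategies and have an FPTAS (Theorem 1). Comparing them exactly with a number is NP-complete (Theorem 2).
- The worst-case transient breaking point has an FPTAS that also synthesizes a strategy against the exact threshold $p$. With $n$ states, it can be found up to additive error $n$ in polynomial space (Theorem 3). Additive error $n^{1-\alpha}$ is EXPTIME-hard for every fixed $\alpha>0$ (Theorem 4).
- The worst-case frequency breaking point is computable in polynomial time (Theorem 5).

**Related Work.** Resilience to intermittent disturbances originates in non-stochastic games [2, 3].

A lower bound on the expected breaking point is a disjunction of two objectives. Chen et al. [4] show that disjunctions of expected total-reward objectives admit pure memoryless strategies and are NP-complete when the number of objectives is part of the input; see also [5]. Lemma 2 adapts their weighting argument. Our hardness proof has only two objectives available, and uses the iterated tent map familiar from neural networks [6].

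The worst-case transient breaking point is a quantile of accumulated cost. For Markov decision processes (MDPs), Ummels and Baier [7] compute quantiles in exponential time, and Haase and Kiefer [8] prove lower bounds for binary costs. Theorem 4 rests on the hardness of value iteration, due to Balaji et al. [9]. We add a construction that turns their comparison of two values into a comparison with a short rational threshold.

Replacing a deadline by a random multi-phase clock is known as Erlangization [10]. On its own it perturbs probabilities, and Lemma 4 is what removes this error. The ranked vectors in that lemma are related to certificates for least fixed points [11, 12]. The probability of a mean-payoff threshold, which underlies Theorem 5, was placed in NP ∩ coNP in [13].

## 2 Preliminaries

Vectors are compared coordinatewise, distances are in the maximum norm, and $1_A$ is the indicator of $A$. Strategies may use history and randomization unless stated otherwise.

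A rational number is *short* if its length is bounded by a fixed polynomial in the input length. By Cramer's rule, the following quantities of a Markov chain of polynomial size are short: absorption probabilities, mean rewards, and finite first and second moments of total cost. Distinct short numbers differ by at least $2^{-\mathrm{poly}}$.

### 2.1 Stochastic Games

A *mean-payoff game* is a finite turn-based stochastic game whose payoff is the lower limit of the average rewards along the run. Reachability, safety and terminal payoffs are special cases.

**Fact 1** ([15, 16]). In a mean-payoff game, both players have pure memoryless strategies that are optimal from every state.

**Fact 2** ([14, Theorem 1.1]). The values of a mean-payoff game can be approximated within $2^{-a}$ in time polynomial in the input length and $a$.

The authors of [14] treat concurrent games, and credit the turn-based case to a preprint by OpenAI. Turn-based values are short, so rounding gives them exactly. Optimal strategies are then found by fixing one state's action at a time while preserving all values.

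**Fact 3** (see [17, 18]). In a finite MDP, under any strategy, the following holds almost surely. The state–action pairs used infinitely often form an end component. The lower limit of the average reward lies between the least and the greatest mean reward of the recurrent classes that pure memoryless strategies induce inside this component.

## 3 Stochastic Games with Disturbances

A *stochastic game with disturbances* (SGD) $\mathcal G$ has a set $S=S_1\uplus S_2$ of $n$ states and an initial state $s_0$. Every state has at least one regular action, and states of $S_1$ may also have disturbance actions. Each action determines a distribution on successors.

In $S_2$, Player 2 chooses a regular action. In $S_1$, Player 2 either executes a disturbance or lets Player 1 choose a regular action. Both players see the executed actions. We merge the Player 2 strategy and the disturbance strategy of [1] into one *adversary* $\sigma$. An SGD is a turn-based game in which a step consists of several moves. We pad all steps to the same number of moves and count rewards per step.

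The objective is to reach a set $G$ or to avoid a set $B$. States of these sets are absorbing and have no disturbances. Write $\mathsf{Win}$ for the objective and $\mathsf{Fail}$ for its complement. Let $w=1_G$ for reachability and $w=1_{S\setminus B}$ for safety. Along every run, the average of $w$ converges to $1_{\mathsf{Win}}$.

### 3.1 Breaking Points

Fix $p\in[0,1)$ and put $q=1-p$. The input length $|\mathcal G|$ includes $p$. An adversary $\sigma$ *breaks* a Player 1 strategy $\pi$ if $\mathbb P^{\pi,\sigma}(\mathsf{Fail})\ge q$. Let $D$ be the number of disturbances on a run, and $F$ the lower limit of their frequency. With infima over the adversaries that break $\pi$, define

$$\mathcal{EB}^T(\pi)=\inf\mathbb E[D],\qquad \mathcal{EB}^F(\pi)=\inf\mathbb E[F],$$
$$\mathcal B^T(\pi)=\inf\operatorname{ess\,sup}D,\qquad \mathcal B^F(\pi)=\inf\operatorname{ess\,sup}F.$$

An infinite infimum is written $\omega$, and an infimum over the empty set is written $\natural$. We order them by $t<\omega<\natural$ for real $t$. Omitting $\pi$ denotes the supremum over all Player 1 strategies. We treat the four quantities separately.

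### 3.2 Unbreakable Strategies

Solve the game for the probability of $\mathsf{Fail}$. If its value is below $q$, an optimal pure memoryless Player 1 strategy cannot be broken, and all four optima are $\natural$. Otherwise a single adversary breaks every strategy, and no breaking point is $\natural$. Our algorithms begin with this test.

## 4 Expected Breaking Point

Let $X$ be $D$ or $F$, and let $\mathcal{EB}$ be the corresponding expected breaking point.

### 4.1 Optimal Strategy: Expected Breaking Point

We replace the probability constraint by a price $\lambda\ge0$. In the *price game*, Player 1 maximizes the expectation of
$$X+\lambda(q-1_{\mathsf{Fail}})=X+\lambda 1_{\mathsf{Win}}-\lambda p .$$

**Lemma 1.** The price game has a finite value $g(\lambda)$ and pure memoryless optimal strategies $\pi_\lambda,\sigma_\lambda$. For rational $\lambda$, both $g(\lambda)$ and $\pi_\lambda$ are computable in polynomial time.

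It follows that
$$g(\lambda)=\max_\pi\min_\sigma\big(C_{\pi\sigma}+\lambda(q-P_{\pi\sigma})\big).\tag{1}$$
Here $\pi,\sigma$ are pure memoryless, $P_{\pi\sigma}$ is the probability of $\mathsf{Fail}$, and $C_{\pi\sigma}=\mathbb E^{\pi,\sigma}[X]$. Pairs with infinite $C_{\pi\sigma}$ can be omitted. The remaining lines have short coefficients. We can therefore compute a power of two $\Lambda=2^{\mathrm{poly}}$ such that all their positive crossing points lie in $[1/\Lambda,\Lambda]$. Put $g^*=\sup_{\lambda\ge0}g(\lambda)$.

**Lemma 2.** For every $\lambda\geq 0$, $\mathcal{EB}(\pi_\lambda)\ge g(\lambda)$. If $g^*<\infty$, then $\mathcal{EB}=g^*$, and $g^*$ is attained at $0$ or at a crossing point. If $g^*=\infty$, then $\mathcal{EB}(\pi_{2\Lambda})\ge\omega$.

The function $g$ can have exponentially many local maxima. However, it satisfies $g(\beta\lambda)\ge\beta g(\lambda)$ for $\beta\in[0,1]$. The algorithm solves the price game on a geometric grid of prices and keeps the best result.

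**Theorem 1.** For safety and reachability, each of $\mathcal{EB}^T$ and $\mathcal{EB}^F$ is attained by a pure memoryless strategy. One can decide in polynomial time whether it is real, $\omega$ or $\natural$, and in the last two cases compute an optimal strategy. If it is real, then for $\varepsilon\in(0,1]$ one can compute, in time polynomial in $|\mathcal G|$ and $1/\varepsilon$, a number $b$ and a pure memoryless $\pi$ with
$$b\le\mathcal{EB}(\pi)\le\mathcal{EB}\le(1+\varepsilon)b .$$

### 4.2 Computing the Exact Optimum

Finding the best price is hard, because a single price can encode a whole truth assignment.

**Theorem 2.** Given an SGD and a rational $t$, deciding $\mathcal{EB}^T\ge t$ is NP-complete for either objective. Deciding $\mathcal{EB}^F\ge t$ is NP-complete for reachability. Hardness holds with $p=1/3$, one disturbance action in the entire game, and no cycles other than self-loops.

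## 5 Worst-case Breaking Point

### 5.1 The One-Round Operator

For $x\in[0,1]^S$, consider the game that stops just after the first disturbance and pays Player 2 the entry of $x$ at the resulting state. If no disturbance occurs, it pays $1_{\mathsf{Fail}}$. Let $\Phi(x)$ be its vector of values. By Fact 1,
$$\Phi(x)(s)=\max_\sigma\min_\pi\ \ell_{s,\sigma,\pi}(x),\tag{2}$$
over pure memoryless strategies. Each $\ell_{s,\sigma,\pi}$ is affine. Its coefficients, including the constant term, are nonnegative, short, and sum to at most $1$. Formula (2) extends $\Phi$ to a monotone, nonexpansive map on $\mathbb R^S$ that preserves $[0,1]^S$.

Unfolding the game with a disturbance counter, as in [1], shows that $V_k=\Phi^{k+1}(0)$ is the value of the event $\mathsf{Fail}\wedge(D\le k)$. Both players have optimal strategies that use only the state and the counter. The adversary loses nothing by never making a $(k+1)$-th disturbance. Put
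$$K=\min\{k\geq 0: V_k(s_0)\ge q\}.$$
If $K$ is finite, then $\mathcal B^T=K$. For $K\geq1$ this value is attained by Player 1's optimal strategy for budget $K-1$. More generally, unfolding computes $\Phi^k(x)$ in time polynomial in $|\mathcal G|$, $k$ and the length of $x$.

### 5.2 Repairing Numerical Errors

Approximating $V_k$ does not directly locate $K$. For instance, $V_k(s_0)$ may equal $q(1-2^{-k})$ for exponentially many $k$ before it crosses $q$. We show that $n$ further rounds nevertheless repair a sufficiently small error.

**Definition.** A vector $x\in[0,1]^S$ is *ranked* if every nonempty $A\subseteq\operatorname{supp}(x)$ contains a state $s$ such that $\Phi(x-\eta1_A)(s)\ge x(s)$ for some $\eta>0$. We call $s$ a *witness* for $A$.

**Lemma 3.** Let $u\in[0,1]^S$, $x_0=0$ and $x_{j+1}=\min(u,\Phi(x_j))$. Then every $x_j$ is ranked. In particular, every $V_k$ is ranked.

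**Lemma 4 (Repair).** One can compute $\delta=2^{-\mathrm{poly}(|\mathcal G|)}$ with the following property. If $x$ is ranked, $x(s_0)\ge q$, and $y\in[0,1]^S$ satisfies $y\ge x-\delta$, then $\Phi^n(y)(s_0)\ge q$.

**Lemma 5.** If $K$ is finite, then $K\le K_{\max}$ for a computable integer $K_{\max}=2^{\mathrm{poly}(|\mathcal G|)}$. If $K$ is infinite, some pure memoryless $\pi$ has $\mathcal B^T(\pi)\ge\omega$.

### 5.3 Optimal Strategy: Transient Breaking Point

Fix $k\ge1$ and $\varepsilon\in(0,1]$, and put $k'=\lceil(1+\varepsilon)k\rceil$. We replace the exact counter by a small counter that advances at random.

**Lemma 6.** In time polynomial in $|\mathcal G|$, $\log k$ and $1/\varepsilon$, one can compute a vector $u\in[0,1]^S$ with $u\le V_{k'}+\delta$, and a finite-memory strategy $\pi_{\rm clk}$ with randomized memory updates. From every state $s$ and against every adversary, this strategy ensures
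$$\mathbb P(\mathsf{Fail}\wedge D\le k)\le u(s).$$

The *test at $k$* computes $y=\max(0,u-\delta)$ and accepts if $\Phi^n(y)(s_0)\ge q$. Since $u\ge V_k$, we have $V_k-\delta\le y\le V_{k'}$. Lemmas 3 and 4 give
$$K\le k\ \Longrightarrow\ \text{the test accepts}\ \Longrightarrow\ K\le k'+n.\tag{3}$$

After a rejection, $\pi_{\rm clk}$ may still be breakable with $k$ disturbances, because its error can exceed $q-V_k(s_0)$. We therefore start with a memoryless strategy and switch to $\pi_{\rm clk}$ only where its error is affordable.

**Lemma 7.** If the test at $k$ rejects, one can compute a finite-memory strategy $\pi$ with $\mathcal B^T(\pi)>k$, in time polynomial in $|\mathcal G|$, $\log k$ and $1/\varepsilon$.

Binary search over $k$ completes the algorithm.

**Theorem 3.** The following hold for safety and reachability.

1. One can decide in polynomial time whether $\mathcal B^T$ is an integer, $\omega$ or $\natural$. In the last two cases one can compute an optimal pure memoryless strategy.
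2. If $\mathcal B^T$ is an integer, one can compute, in time polynomial in $|\mathcal G|$ and $1/\varepsilon$, an integer $b$ and a finite-memory strategy $\pi$ with randomized memory updates such that $b\le\mathcal B^T(\pi)\le\mathcal B^T\le(1+\varepsilon)b$.
3. If $\mathcal B^T$ is an integer, one can compute in polynomial space an integer $k$ with $k\le\mathcal B^T\le k+n$.

### 5.4 Computing the Exact Transient Optimum

The additive error in part 3 is essentially the best possible, unless PSPACE = EXPTIME.

**Theorem 4.** For either objective, deciding $\mathcal B^T\ge t$ with $t$ in binary is EXPTIME-complete. For every fixed $\alpha\in(0,1)$, approximating a finite $\mathcal B^T$ within additive error $n^{1-\alpha}$ is EXPTIME-hard.

### 5.5 Optimal Strategy: Frequency Breaking Point

To test $\mathcal B^F\le f$, we amplify the difference between the frequency and $f$, and allow both players to resign. Resigning truncates the payoff to $[0,1]$, so that an expected mean payoff becomes a probability.

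**Theorem 5.** For safety and reachability, $\mathcal B^F$ and a pure memoryless strategy attaining it are computable in polynomial time.

## 6 Conclusions and Future Work

Of the four synthesis problems, one is polynomial, two are NP-complete for reachability, and one is EXPTIME-complete. The three hard ones have approximation schemes that leave the specification unchanged. We do not know whether the scheme of Theorem 3 can output pure strategies of polynomial size, or whether additive error $n$ is achievable in polynomial time.

## A Expected Breaking Point (Section 4)

### A.1 Proof of Lemma 1

We drop the constant $-\lambda p$. For $X=F$, the payoff is the mean payoff for the reward "$\lambda w$, plus $1$ for a disturbance", so Facts 1 and 2 apply.

Let $X=D$ and $Y=D+\lambda1_{\mathsf{Win}}$. For $h\in(0,1)$, define the *$h$-game*. Ordinary steps have reward $\lambda w$. Each disturbance leads, with probability $h$, to a new sink of reward $1/h$. Conditional on the underlying run of $\mathcal G$, the expected mean payoff is
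$$Y_h=\sum_{0\le i<D}(1-h)^i+(1-h)^D\lambda1_{\mathsf{Win}}.$$
As $h$ decreases to $0$, $Y_h$ increases to $Y$, including when $D=\infty$.

One pure memoryless pair is optimal for a sequence of values $h\to0$. By monotone convergence, its saddle-point inequalities hold for $Y$. The value is at most $\lambda$, since the adversary can refrain from disturbing. Applying this argument with Player 1's strategy fixed also shows that every pure memoryless $\pi$ has a pure memoryless best response.

For the computation, fix such a $\pi$, and let $\sigma$ be a pure memoryless best response in the $h$-game. Then $\mathbb E[Y_h]\le\lambda$. If $\mathbb P(D=\infty)$ were positive, it would be at least $2^{-\mathrm{poly}}$, giving $\mathbb E[Y_h]\ge2^{-\mathrm{poly}}/h$. This is impossible for a sufficiently small $h=2^{-\mathrm{poly}}$. Hence no reachable recurrent class contains a disturbance, and $\mathbb E[D^2]\le2^{\mathrm{poly}}$, independently of $h$.

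For finite $D$ we have $0\le Y-Y_h\le h(1+\lambda)D^2$. The guarantees of $\pi$ for $Y$ and for $Y_h$ therefore differ by at most $h2^{\mathrm{poly}}$. The guarantees for $Y$ are short. So for a sufficiently small $h=2^{-\mathrm{poly}}$, a pure memoryless strategy optimal in the $h$-game is optimal for $Y$, and rounding recovers the value. ∎

### A.2 Proof of Lemma 2

If $\sigma$ breaks $\pi_\lambda$, then
$$\mathbb E[X]\ge\mathbb E[X]+\lambda\big(q-\mathbb P(\mathsf{Fail})\big)\ge g(\lambda).$$
This proves the first claim, and so $\mathcal{EB}\ge g^*$.

Suppose $g^*<\infty$, and let $\pi$ be an arbitrary strategy. Let $\Sigma$ be the finite set of pure memoryless adversaries with $C_\sigma:=\mathbb E^{\pi,\sigma}[X]<\infty$, and put $P_\sigma=\mathbb P^{\pi,\sigma}(\mathsf{Fail})$. For every $\lambda\ge0$, the adversary $\sigma_\lambda$ belongs to $\Sigma$ and shows that
$$\min_{\sigma\in\Sigma}\big(C_\sigma+\lambda(q-P_\sigma)\big)\le g(\lambda)\le g^*.$$
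By linear programming duality, some distribution $\nu$ on $\Sigma$ satisfies $\sum\nu_\sigma P_\sigma\ge q$ and $\sum\nu_\sigma C_\sigma\le g^*$. By Kuhn's theorem, this mixture is realized by a randomized adversary. Thus $\mathcal{EB}(\pi)\le g^*$.

By (1), $g$ is piecewise linear with breaks only at crossing points. A finite supremum is therefore attained at $0$ or at such a point. On $(\Lambda,\infty)$ the order of the lines is fixed, so $\pi_{2\Lambda}$ is optimal throughout this interval. If $g^*=\infty$, the first claim then gives $\mathcal{EB}(\pi_{2\Lambda})\ge\omega$. ∎

### A.3 Proof of Theorem 1

After the test of Section 3.2, we may assume that no strategy is unbreakable. We have $g^*=\infty$ exactly when $g(3\Lambda)>g(2\Lambda)$. In that case $\mathcal{EB}=\omega$, attained by $\pi_{2\Lambda}$.

Otherwise $\mathcal{EB}=g^*$ is attained by $\pi_{\lambda^*}$, for a maximizer $\lambda^*\in\{0\}\cup[1/\Lambda,\Lambda]$. Put $r=\lceil1/\varepsilon\rceil$. Solve the price game at $0$ and at all prices
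$$2^i(1+j/r),\qquad |i|\le\log_2\Lambda,\quad 0\le j<r.$$
One of these prices has the form $\beta\lambda^*$ with $1/(1+\varepsilon)\le\beta\le1$. Every line in (1) has a nonnegative constant term, so $g(\beta\lambda^*)\ge\beta g^*$. Return the largest value found and its strategy. Lemma 2 gives the required inequalities. ∎

### A.4 Proof of Theorem 2

**Membership.** Guess a pure memoryless $\pi$ and a short $\lambda\geq0$. Let $g_\pi$ be the value function with $\pi$ fixed. Computing it as in A.1 requires only solving an MDP. Accept if $g_\pi(\lambda)\ge t$ or $g_\pi(3\Lambda)>g_\pi(2\Lambda)$. Correctness follows from Lemma 2.

**Hardness.** Take a CNF formula with variables $1,\dots,r$. Create sinks $G$ and $B$ and a Player 1 state $L$ whose regular action leads to $G$. The only disturbance of the game is at $L$. It leads to $B$ when $X=D$, and back to $L$ when $X=F$. For $X=D$, reaching $G$ and avoiding $B$ will be the same event. For $X=F$, the objective is to reach $G$.

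For the payoff $X+\lambda1_{\mathsf{Win}}$, the states $G,B,L$ have values $\lambda$, $0$ and $\min(\lambda,1)$. For $\lambda\ge1$, call a state's value minus $(1+\lambda)/3$ its *signal*. The lottery $\langle a,b\rangle$ moves to $L,G,B$ with probabilities $\frac13+a$, $\frac13+b$, $\frac13-a-b$. Its signal is $a+b\lambda$. A Player 1 choice takes the maximum of signals, a Player 2 choice takes their minimum, and a fair coin averages them.

Put $c_i=4^{-i-1}$ and
$$y_1=\frac{\lambda-2}{8},\qquad y_{i+1}=\frac{|y_i|-c_i}{2}.$$
We build states $s_i^\pm$ with signals $\pm y_i$:

- $s_1^+=\langle-\frac14,\frac18\rangle$ and $s_1^-=\langle\frac14,-\frac18\rangle$.
- $s_{i+1}^+$ tosses a fair coin between $\langle-c_i,0\rangle$ and a Player 1 choice among $s_i^+,s_i^-$.
- $s_{i+1}^-$ tosses a fair coin between $\langle c_i,0\rangle$ and a Player 2 choice among $s_i^+,s_i^-$.

At the start, Player 2 chooses a clause and Player 1 chooses one of its literals. The play moves to $s_i^+$ or $s_i^-$ according to that literal. With $p=1/3$,
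$$g(\lambda)=\tfrac13+\min_{\text{clauses}}\ \max_{\text{literals}}(\pm y_i)\qquad(\lambda\ge1).$$
For $\lambda\le1$ all values scale with $\lambda$, so $g(\lambda)=\lambda g(1)$.

If $g(\lambda)>1/3$ for some $\lambda\ge1$, the signs of the $y_i$ give a satisfying assignment. Hence $g^*\le1/3$ for an unsatisfiable formula.

Conversely, let $e\in\{\pm1\}^r$ be a satisfying assignment. Define $y_r=e_rc_r$ and, going backwards, $y_i=e_i(c_i+2y_{i+1})$. Since $4c_{i+1}=c_i$, induction gives
$$c_r\le e_iy_i\le2c_i-c_r .$$
These numbers thus satisfy the forward recurrence, with $\lambda=2+8y_1\in[1,3]$. Therefore $g^*\ge1/3+c_r$. By Lemma 2, the formula is satisfiable exactly when $\mathcal{EB}\ge1/3+c_r$. ∎

## B Worst-case Breaking Point (Section 5)

### B.1 Proof of Lemma 3

The sequence $(x_j)$ is nondecreasing. Let $\emptyset\ne A\subseteq\operatorname{supp}(x_j)$. Take the least $i$ such that $x_i(s)=x_j(s)$ for some $s\in A$. Then $i\ge1$, and $x_{i-1}\le x_j-\eta1_A$ for some $\eta>0$. Hence
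$$\Phi(x_j-\eta1_A)(s)\ge\Phi(x_{i-1})(s)\ge x_i(s)=x_j(s).$$
Taking $u=1$ gives the claim for $V_k$. ∎

### B.2 Proof of Lemma 4

Let
$$R=\{x\text{ ranked}:x(s_0)\ge q\},\qquad Y=\{y\in[0,1]^S:\Phi^n(y)(s_0)<q\}.$$
We first show that their closures are disjoint, and then bound their distance.

**Step 1: a ranked vector below an iterate.** Let $x$ lie in the closure of $R$. Taking singletons in the definition shows that every ranked $v$ satisfies $v\le\Phi(v)$. By continuity, $x\le\Phi(x)$. Thus the iterates $\Phi^i(x)$ are nondecreasing, and so are the sets
$$E_i=\{s:\Phi^i(x)(s)>x(s)\}.$$
Let $j$ be least with $E_{j+1}=E_j$, and put $E=E_j$ and $z=\Phi^j(x)$. Then $j\le|E|$. On $E$ we have $z>x$, and outside $E$ we have $\Phi(z)=z=x$.

Choose $v\in R$ so close to $x$ that $v<z$ on $E$. We claim that $v\le z$. Otherwise $\mu=\max_s(v(s)-z(s))$ is positive. The set $A$ of maximizers is disjoint from $E$ and contained in $\operatorname{supp}(v)$. For all small $\eta\in(0,\mu)$ we have $v-\eta1_A\le z+\mu-\eta$. So every $s\in A$ satisfies
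$$\Phi(v-\eta1_A)(s)\le\Phi(z)(s)+\mu-\eta=v(s)-\eta .$$
By monotonicity, $A$ has no witness for any $\eta>0$. This contradicts the choice of $v$.

**Step 2: repairing one coordinate per round.** Put $A_0=\operatorname{supp}(v)\setminus E$. Obtain $A_{i+1}$ from a nonempty $A_i$ by removing a witness $a_i$ for $v$, and put $A_{i+1}=\emptyset$ if $A_i=\emptyset$. Since $|A_0|\le n-j$, we have $A_{n-j}=\emptyset$. Choose one $\eta>0$ that works for all these witnesses.

For $j\le i\le n$ we have $\Phi^i(x)\ge z\ge v$, with $z>v$ on $E$. By continuity, every $y\in[0,1]^S$ close enough to $x$ satisfies, for all these $i$,
$$\Phi^i(y)\ge v-\eta\ \text{ on }S,\qquad \Phi^i(y)\ge v\ \text{ on }E.\tag{4}$$

We prove by induction on $i\le n-j$ that $\Phi^{j+i}(y)\ge v-\eta1_{A_i}$. On $A_i\cup E$ this follows from (4). Outside $\operatorname{supp}(v)$ it follows from nonnegativity. Every other state is a witness $a_l$ with $l<i$. Since $A_{i-1}\subseteq A_l$,
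$$\Phi^{j+i}(y)(a_l)\ge\Phi(v-\eta1_{A_{i-1}})(a_l)\ge\Phi(v-\eta1_{A_l})(a_l)\ge v(a_l).$$
Hence $\Phi^n(y)\ge v$, and $y\notin Y$. So $x$ is not in the closure of $Y$.

**Step 3: the distance.** Call a bounded set in dimension $d\le2n$ *simple* if membership is determined by the signs of finitely many affine functions with short coefficients. Its closure is a finite union of polytopes defined by such functions.

The distance between two of these polytopes is the optimum of a linear program in $2d+1$ variables, and is attained at a vertex. By Cramer's rule, it is either zero or at least $2^{-\mathrm{poly}}$, regardless of the number of inequalities. Nonempty simple sets with disjoint closures are therefore at distance at least $2^{-\mathrm{poly}}$.

The set $R$ is simple. Indeed, by (2), $s$ is a witness for $A$ at $x$ exactly when there is a $\sigma$ such that, for every $\pi$, the function $\ell=\ell_{s,\sigma,\pi}$ satisfies one of the following:

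- $\ell(x)>x(s)$;
- $\ell(x)=x(s)$, and all coefficients of $\ell$ on $A$ vanish.

The set $Y$ is simple too. The signs of the differences $\ell-\ell'$ at a point determine an affine map with short coefficients that agrees with $\Phi$ there. Compositions of at most $n$ such maps have short coefficients. Finitely many short sign tests therefore determine the composition that agrees with $\Phi^n$ at $y$, and one more compares its value with $q$.

Choose $\delta=2^{-\mathrm{poly}}$ below the resulting distance bound. If $x\in R$ and $y\in[0,1]^S$ satisfies $y\ge x-\delta$, then $\min(x,y)$ is within $\delta$ of $x$, so it lies outside $Y$. Monotonicity gives $\Phi^n(y)(s_0)\ge q$. ∎

### B.3 Proof of Lemma 5

Suppose $K$ is finite. Every fixed point of $\Phi$ in $[0,1]^S$ dominates $V_K\in R$. By Lemma 4, no such fixed point lies in the closure of $Y$. The simple sets
$$\{(y,\Phi(y)):y\in Y\}\quad\text{and}\quad\{(x,x):x\in[0,1]^S\}$$
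thus have disjoint closures. By Step 3 above, $\|\Phi(y)-y\|\ge\gamma$ on $Y$, for a computable $\gamma=2^{-\mathrm{poly}}$.

We have $V_k\in Y$ whenever $0\le k<K-n$. For each such $k$, passing from $V_k$ to $V_{k+1}$ increases the coordinate sum by at least $\gamma$. This sum is at most $n$, so $K\le n+n/\gamma$.

Suppose $K$ is infinite. Let $\Phi_\pi$ be the operator with $\pi$ fixed. For each $k$, Fact 1 gives a pure memoryless $\pi$ with $\Phi_\pi(V_k)=V_{k+1}$. One $\pi$ does so for infinitely many $k$.

Every iterate $\Phi_\pi^j(0)$ lies below some $V_k$. Indeed, if this holds for $j$, we may increase $k$ until $\Phi_\pi(V_k)=V_{k+1}$, which proves it for $j+1$. Hence all these iterates are below $q$ at $s_0$, and no bounded number of disturbances breaks $\pi$. ∎

### B.4 Proof of Lemma 6

Let $m=\lceil32\varepsilon^{-2}\log_2(2/\delta)\rceil$. If $k\le m$, take $u=V_k$ and the optimal counting strategy.

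Otherwise, take independent coins with success probability $\theta=m/((1+\varepsilon/2)k)$. Let $N_j$ count the successes among the first $j$ coins. We have
$$m=(1+\varepsilon/2)\,\mathbb E N_k,\qquad \mathbb EN_k\ge2m/3,\qquad m\le(1-\varepsilon/4)\,\mathbb EN_{k'}.$$
The Chernoff bounds give
$$\mathbb P(N_k\ge m)\le e^{-\varepsilon^2m/18}\le\delta/2,\qquad \mathbb P(N_{k'}<m)\le e^{-\varepsilon^2m/32}\le\delta/2.$$

In the *clock game*, each disturbance reveals the next coin. Player 1 wins outright at the $m$-th success. The adversary's objective is thus $\mathsf{Fail}\wedge(N_D<m)$. This is a safety or reachability game on $S\times\{0,\dots,m\}$. Compute its values $U$ at counter $0$ and an optimal pure memoryless Player 1 strategy.

The strategy $\pi_{\rm clk}$ simulates this strategy, tossing the coins itself and playing arbitrarily after the $m$-th success. The event $\mathsf{Fail}\wedge(D\le k)$ implies $\mathsf{Fail}\wedge(N_D<m)$ or $N_k\ge m$. So its probability from $s$ is at most $U(s)+\delta/2$.

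Conversely, Player 1 may ignore the coins in the clock game and play optimally for $V_{k'}$. Conditional on the entire coin sequence, the opponent is an ordinary adversary. The event $\mathsf{Fail}\wedge(N_D<m)$ implies $\mathsf{Fail}\wedge(D\le k')$ or $N_{k'}<m$. Hence $U\le V_{k'}+\delta/2$.

Take $u=\min(1,U+\delta/2)$. ∎

### B.5 Proofs of Lemma 7 and Theorem 3

**Theorem 3, part 1.** Section 3.2 handles $\natural$. By (3) and Lemma 5, the test at $K_{\max}$ with $\varepsilon=1$ accepts exactly when $K$ is finite.

If $K$ is infinite, process the Player 1 states in turn. At each one, retain a single regular action for which $K$ remains infinite. Such an action exists by Lemma 5, applied to the current restricted game. The resulting pure memoryless strategy has breaking point at least $\omega$.

**Lemma 7.** We construct an SGD $\mathcal G^u$. For each $s$, add a Player 1 state $\hat s$ with no disturbances and two actions:

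- *continue*, which leads to $s$;
- *switch*, which leads to a losing sink with probability $u(s)$ and to a winning sink otherwise.

Redirect the successors of all disturbances to their hatted copies, and start at $\hat s_0$. The values at the hatted states with budget $j$ form the vector $x_{j+1}$ of Lemma 3.

Suppose $x_j(s_0)\ge q$ for some $j$. This vector is ranked, and the test vector satisfies $y\ge u-\delta\ge x_j-\delta$. By Lemma 4, the test would accept. So $K$ is infinite in $\mathcal G^u$. The procedure of part 1 computes a pure memoryless strategy $\hat\pi$ in $\mathcal G^u$ that no bounded number of disturbances can break.

In $\mathcal G$, let $\pi$ follow $\hat\pi$ until it switches, and then follow $\pi_{\rm clk}$ with a fresh counter. Consider an adversary with $D\le k$ almost surely. Conditional on any history of positive probability that ends in a switch at $s$, the probability of failure is at most $u(s)$, by Lemma 6. The total probability of failure is therefore at most that of $\hat\pi$ against the corresponding adversary in $\mathcal G^u$, which is below $q$. Thus $\mathcal B^T(\pi)>k$. ∎

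**Theorem 3, part 2.** Put $k_0=\lceil(n+1)/\varepsilon\rceil$. If $K\le k_0+1$, unfolding gives $K$ and an optimal strategy.

Otherwise unfolding gives a strategy with breaking point above $k_0$, and we regard $k_0$ as rejected. The test accepts at $K_{\max}$. Bisection, maintaining a rejected lower end and an accepted upper end, finds a rejected $k\ge k_0$ such that $b=k+1$ is accepted. This does not require the test to be monotone.

By Lemma 7, or by the unfolding if $k=k_0$, we obtain a strategy $\pi$. Together with (3), this gives
$$b\le\mathcal B^T(\pi)\le K\le(1+\varepsilon)b+n+1\le(1+2\varepsilon)b.$$
Run the procedure with $\varepsilon/2$ in place of $\varepsilon$.

**Theorem 3, part 3.** Iterate $\Phi$ from $0$, rounding down after each iteration with error at most $\delta/(K_{\max}+1)$. By nonexpansiveness, the vectors $y_k$ obtained for $k\le K_{\max}$ satisfy $V_k-\delta\le y_k\le V_k$. They have polynomial length, and (2) can be evaluated in polynomial space by enumeration.

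Return the first $k$ with $\Phi^n(y_k)(s_0)\ge q$. Lemma 4 gives $k\le K$. Monotonicity gives $V_{k+n}(s_0)\ge q$, so $K\le k+n$. ∎

### B.6 Proof of Theorem 4

For membership, evaluate (2) exactly for $K_{\max}+1$ iterations. Each iteration adds polynomially many bits to a common denominator, so this takes exponential time.

For hardness, take an MDP with transition probabilities $P$ and a target set. Let $p_0$ be the indicator of the target, and put
$$p_{j+1}(s)=\max_a\sum_{s'}P(s,a,s')p_j(s').$$
Balaji et al. [9] prove that it is EXPTIME-hard to decide whether a given action attains the maximum defining $p_H(s)$, for a given state $s$ and $H\ge1$ in binary. This is their finite-horizon synchronized-reachability problem. Add a copy $s^\circ$ of $s$ that has only the given action. The question becomes whether $p_H(s^\circ)\ge p_H(s)$.

**Registers.** Consider registers with rational initial values $x_0\in[0,1]^I$ and an update $x_{j+1}=\Psi(x_j)$. Suppose that $\Psi$ is an acyclic circuit of minima, maxima and rational convex combinations over the registers and the constants $0,1$.

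We turn this into an SGD. A minimum is a Player 1 choice, a maximum is a Player 2 choice, and a convex combination is a lottery. The constants $0$ and $1$ are sinks $G$ and $B$. Register $i$ is a Player 1 state. Its regular action leads to $B$ with probability $x_0(i)$ and to $G$ otherwise. Its one disturbance leads to the output gate of $\Psi_i$. There are no other disturbances.

Runs with finitely many disturbances end in a sink, so the two objectives give the same $V_j$. On the registers, $V_0=x_0$ and $V_{j+1}=\max(x_0,\Psi(V_j))$. Consequently $V_j=x_j$ for as long as the sequence $(x_j)$ stays at or above $x_0$.

**An approximate clock.** Choose the least $r$ with $2^r\ge H+2$, and put $\tau=2^{-2r-4}$. Below we consider updates from times $j\le H$.

Use a register $a^\ell$ for each of the $2r$ literals $\ell$ of an $r$-bit counter, that is, for each bit and its negation. Write $\ell(j)\in\{0,1\}$ for its value at time $j$. Each $\ell(j+1)$ is computed from the literals at time $j$ by a polynomial-size AND/OR circuit without constants. Let $C^\ell$ be this circuit with min and max as gates.

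Start with $a_0^\ell=\tau\ell(0)$ and update by $a^\ell\leftarrow\tau+(1-\tau)C^\ell(a)$. Induction gives
$$a_j^\ell=1-(1-\tau)^{j+\ell(j)} .$$
For integers $0\le e\le2^r$ we have $\tau(e-\frac14)\le1-(1-\tau)^e\le\tau e$.

**An exact clock.** We maintain two registers
$$\mathrm{lo}_j=\tau(j+\tfrac14),\qquad \mathrm{hi}_j=\tau(j+\tfrac34).$$
By the preceding estimate,
$$\max\big(\mathrm{lo}_j,\min(\mathrm{hi}_j,a_j^\ell)\big)=\mathrm{lo}_j+\tfrac\tau2\ell(j).$$
Average these gates for the bits $i=0,\dots,r-1$ with weights $2^{i-r}$, giving the remaining weight $2^{-r}$ to $\mathrm{lo}_j$. The result is $m_j=\mathrm{lo}_j+\tau j2^{-r-1}$.

Put $\beta=(1+2^{-r-1})^{-1}$. For every constant $c\in[1,3]$,
$$\tau(j+c)=\beta m_j+\tau(c-\beta/4).$$
The right side is a convex combination of $m_j$, $1$ and $0$, because $3\tau\le1-\beta$. The choices $c=5/4$ and $c=7/4$ update $\mathrm{lo}$ and $\mathrm{hi}$. The choice $c=9/4$ gives a gate with value $\mathrm{lo}_j+2\tau$.

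**Simulating the MDP.** For each MDP state $v$, add registers $z^\pm(v)$ with initial values $\mathrm{lo}_0\pm\frac\tau4p_0(v)$. Update by
$$z^+(v)\leftarrow\tfrac12(\mathrm{lo}_j+2\tau)+\tfrac12\max_a\sum_{v'}P(v,a,v')z^+(v'),$$
and likewise for $z^-$ with a minimum. Induction gives
$$z_j^\pm(v)=\mathrm{lo}_j\pm\tau2^{-j-2}p_j(v).$$
All registers start at or below $\tau$ and are at least $\tau$ for $1\le j\le H+1$. So the SGD reproduces these values.

Let $s_0$ toss a fair coin between $z^+(s^\circ)$ and $z^-(s)$, and set $q=\tau(H+\frac14)$. For $j\le H+1$,
$$V_j(s_0)=\mathrm{lo}_j+\tau2^{-j-3}\big(p_j(s^\circ)-p_j(s)\big).$$
Thus $K=H$ if $p_H(s^\circ)\ge p_H(s)$, and $K=H+1$ otherwise. As EXPTIME is closed under complement, deciding $\mathcal B^T\ge H+1$ is EXPTIME-hard.

**Additive error.** Let this game have $n_0$ states, and put $M=(3n_0)^{\lceil1/\alpha\rceil}$. Replace each disturbance by a chain of $M$ disturbances through new states whose regular action leads to $G$. An incomplete chain is worthless to the adversary, so $K$ is multiplied by $M$. The new game has $n\le Mn_0$ states, and $n^{1-\alpha}<M/2$. An approximation with this error distinguishes $MH$ from $M(H+1)$. ∎

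### B.7 Proof of Theorem 5

By Section 3.2, assume that every strategy can be broken. Let $\mathcal F$ consist of $0$ and the disturbance frequencies of all recurrent classes of pure memoryless pairs. Its elements are short.

Fix a rational $f\in[0,1]$. The function $w$ is constant on every end component. Call a recurrent class *good* if $w=1$ on it or its frequency exceeds $f$. Give each step the reward
$$\kappa\,(1_{\rm disturbance}+2w-f).$$
Choose $\kappa=2^{\mathrm{poly}}$ so that every good class has mean reward at least $1$. All other classes have mean reward at most $0$.

Before each step, let Player 1 resign to a sink of reward $0$ if it wishes, and then let Player 2 resign to a sink of reward $1$. Player 1 maximizes the mean payoff. The value vector $x$, taken at the beginnings of steps, lies in $[0,1]^S$.

Take optimal pure memoryless strategies. Player 1 resigns only where $x=0$, and Player 2 only where $x=1$. Ignoring resignations gives strategies $\pi,\sigma$ in $\mathcal G$.

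**Suppose $x(s_0)>p$.** Under $\pi$ and any adversary, the value of the current state is a submartingale. This follows from optimality where $x>0$, and is trivial where $x=0$. It converges almost surely, and its limit is positive with probability at least $x(s_0)$.

On almost every such run, $x$ is a positive constant on the limiting end component. Player 1 does not resign there. By optimality, every recurrent class inside this component has positive mean reward, and so is good. By Fact 3, the run is winning or has $F\ge f^+$, where $f^+$ is the least element of $\mathcal F$ above $f$. This element exists, since otherwise $\pi$ would be unbreakable.

An adversary that breaks $\pi$ has $\mathbb P(\mathsf{Win})\le p<x(s_0)$. It therefore has $F\ge f^+$ with positive probability. Hence $\mathcal B^F(\pi)\ge f^+>f$.

**Suppose $x(s_0)\le p$.** Under $\sigma$ and any Player 1 strategy, the value is a supermartingale. So a state with $x=1$ is visited with probability at most $p$. Modify $\sigma$ to stop disturbing forever after such a visit. Those runs have $F=0$.

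Almost every other run ends in an end component on which $x<1$. Player 2 does not resign there, so every recurrent class inside it has mean reward below $1$ and is not good. By Fact 3, the run fails and has $F\le f$. The modified adversary thus breaks every strategy while keeping $F\le f$ almost surely. Hence $\mathcal B^F\le f$.

One mean-payoff game therefore decides whether $\mathcal B^F\le f$. The first case also shows that $\mathcal B^F>f$ implies $\mathcal B^F\ge f^+$, so $\mathcal B^F\in\mathcal F$. Bisection and rounding compute it in polynomial time.

If $\mathcal B^F=0$, every strategy is optimal. Otherwise choose $f\ge 0$ below $\mathcal B^F$ and within $2^{-\mathrm{poly}}$ of it, so that $f^+=\mathcal B^F$. The strategy $\pi$ obtained for this $f$ is optimal. ∎
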